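# On the Granularity of Within-Group Monotone Screening Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated screening classifier can be made monotone within every demographic group by merging adjacent bins, and the finest such merging can be computed efficiently. We ask how many bins survive. We answer this question for scores that increase within each group up to independent Gaussian deviations, and find five regimes in the number of groups. With $n$ bins and deviations comparable to the total increase, the expected number of surviving bins is $\Theta(n^{7/15})$ for two groups, $n^{1/3}2^{(1/4+o(1))(\log_2\log_2 n)^2}$ for three, $n^{1/3}(\log n)^{\Theta(1)}$ for four to six, $\Theta(n^{1/3}2^{\log^* n})$ for seven, and $\Theta(n^{1/3})$ for eight or more. On the same instances, the left-to-right Pool Adjacent Violators algorithm keeps only $O(\log n)$ bins. The proofs count the times at which a Brownian motion can agree with a function of bounded second derivative.

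## 1 Introduction

A screening classifier assigns each candidate a score, and the candidates with the highest scores are shortlisted. If the scores are calibrated, thresholding them is optimal, and refining them cannot lengthen the optimal shortlist [2]. However, Okati, Tsirtsis and Gomez Rodriguez [1] observed that a calibrated classifier may order the members of a single group wrongly. They proposed merging adjacent bins until this no longer happens, while keeping as many bins as possible, and gave a dynamic programming algorithm that does so. In their experiments, the number of surviving bins grows more and more slowly with the number of original bins, and it exceeds the number kept by the Pool Adjacent Violators (PAV) algorithm.

In this work, we ask what law governs this growth. Isotonic regression suggests a cube-root law, with the number of groups affecting only the constant. We show that this is correct if and only if there are at least eight groups.

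**Our contributions.** We consider group conditional scores that follow increasing trends up to Gaussian deviations, over a wide range of noise levels.

I. We determine the expected size of the optimal partition up to a constant factor for two groups and for seven or more. For three groups, we determine the leading term of the exponent in the correction to the cube-root law. For four to six groups, we bound the correction between two positive powers of a logarithm.

II. We show that the corrections come from small cells, which together hold a vanishing fraction of the candidates.

III. We show that left-to-right PAV may keep logarithmically many cells when the optimum keeps polynomially many.

**Related work.** The problem and the comparison with PAV are due to [1], which proves that PAV is suboptimal using an example with three bins. We know of no earlier asymptotic result on the size of either partition. For a single sequence, the expected number of pieces of an isotonic fit is logarithmic without a trend [3] and $O(n^{1/3})$ with a trend and Gaussian noise [4]. Its worst case for binary data, of order $n^{2/3}$, was recently determined sharply [5]. These results concern the least squares fit, not the finest monotone partition.

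Our problem also resembles that of passing a regular curve [6] or a convex curve [7, 8] through many independent points. Here the points lie on a random walk, which changes the answers. The closest results concern increasing subsequences of random walks [9] and restrictions of Brownian motion [10]. In particular, linear Brownian motion is not of bounded variation on any set of upper Minkowski dimension above $1/2$ [10]. Proposition 4.3 below contains a version for our smaller class of sets that is sharp up to a constant.

Several of our tools are borrowed. We iterate a uniform bound on visits across scales as in [9]. Our chaining over curves follows the idea of Bass and Burdzy [11], with a localization in time as in stochastic sewing [12]. We find often-visited points in the plane through independent trials, as Erdős and Taylor did [13].

## 2 Within-Group Monotonicity under Random Group Deviations

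Let $f$ be a calibrated classifier with scores $a_1<\dots<a_n$, each taken with probability $1/n$, as under uniform mass binning. There are $g\ge2$ groups, and group $z$ makes up a share $\pi_z>0$ of every bin. Let $a_{i,z}$ be the probability that a member of group $z$ in bin $i$ is qualified, so that $a_i=\sum_z\pi_za_{i,z}$.

A contiguous partition $\mathcal B$ splits $\{1,\dots,n\}$ into intervals, called cells. We call it *valid* if, for every $z$, the averages of $a_{i,z}$ over successive cells are nondecreasing. This says exactly that the merged classifier $f_{\mathcal B}$ is within-group monotone in the sense of [1]. Let $\mathcal B^*$ be a valid partition of maximum size.

We assume that
$$a_{i,z}=\mu_{i,z}+\sigma\xi_{i,z},\qquad 0<\delta\le\mu_{i+1,z}-\mu_{i,z}\le\Gamma\delta .$$
The trends $\mu_{i,z}$ are deterministic. The vectors $\xi_i$ are i.i.d., centered, and nondegenerate Gaussian on the space
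$$H=\Big\{x\in\mathbb R^g:\sum_z\pi_zx_z=0\Big\},\qquad d:=\dim H=g-1 .$$
Thus the deviations leave the calibrated scores $a_i$ unchanged.

If the trends lie in $[1/4,3/4]$ and $\sigma=o(1/\sqrt{\log n})$, all scores lie in $[0,1]$ with high probability. In any case, a common increasing affine map puts them in $[0,1]$ without affecting validity.

Over $\ell$ bins, the trends gain about $\delta\ell$ and the average deviation is about $\sigma/\sqrt\ell$. These balance at
$$L=(\sigma/\delta)^{2/3},$$
so the cube-root law predicts $n/L$ cells.

Logarithms are to base two, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most $1$. Positive constants $c,C$ may change between occurrences. They depend only on $g,\pi,\Gamma$, the law of $\xi_1$, and the auxiliary exponents fixed in the proofs.

## 3 The Size of the Optimal Partition

The following theorem is our main result. All proofs are in Appendix A.

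**Theorem 3.1.** *There is a constant $C_0$ such that, for $C_0\le L\le n/C_0$,*
$$
\mathbb E|\mathcal B^*|=\frac nL\times
\begin{cases}
\Theta(L^{1/5}) & g=2,\\
2^{(1/4+o(1))(\log\log L)^2} & g=3,\\
(\log L)^{\Theta(1)} & g=4,5,6,\\
\Theta(2^{\log^*L}) & g=7,\\
\Theta(1) & g\ge8.
\end{cases}
$$
*The asymptotics are as $L\to\infty$, uniformly in $n$ and in the trends.*

Taking $\sigma/\delta=n$ gives the rates in the abstract.

Another natural choice is $\delta\asymp1/n$ and $\sigma\asymp\sqrt{n/N}$, the size of the sampling errors in a calibration set of $N$ candidates. Then $n/L\asymp N^{1/3}$. With eight or more groups, increasing $n$ beyond a multiple of $N^{1/3}$ gains only a constant factor. With two groups, the size continues to grow as $N^{4/15}n^{1/5}$.

The additional cells, however, concern few candidates.

**Proposition 3.2.** *Under the same assumptions, for $0<x\le1$, let $F(x)$ be the maximum, over valid partitions, of the fraction of candidates in cells of at most $xL$ bins. Then $\mathbb EF(x)\le C\sqrt x$.*

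At most $n/(xL)$ cells are longer than $xL$. So, for every $g$, some $O(n/L)$ cells hold $99\%$ of the candidates in expectation. For $g\le7$, the size of the partition overstates this number by an unbounded factor.

## 4 From Partitions to Brownian Chains

Identify $H$ with $\mathbb R^d$ so that the $\xi_i$ are standard Gaussian. Then $\xi_i=W_i-W_{i-1}$ for a standard Brownian motion $W$. A contiguous partition corresponds to its set of cuts $0=t_0<\dots<t_k=n$.

**Definition 4.1.** A set of times $T=\{t_0<\dots<t_k\}$ has *cell lengths* $\ell_j=t_j-t_{j-1}$, *slopes* $v_j=(W_{t_j}-W_{t_{j-1}})/\ell_j$, and *span* $t_k-t_0$. It is *$\tau$-separated* if all $\ell_j\ge\tau$. It is a *$\kappa$-chain* if
$$|v_{j+1}-v_j|\le\kappa(\ell_j+\ell_{j+1})\quad\text{for all }0<j<k.$$
A *chain* is a $1$-chain.

**Lemma 4.2.** *The cuts of a valid partition form a $CL^{-3/2}$-chain. Conversely, a partition whose cuts form a $cL^{-3/2}$-chain is valid. Moreover, every $\kappa$-chain $T$ has the following properties.*

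*(a) Its subsets are $\kappa$-chains.*

*(b) Any two chord slopes $(W_t-W_s)/(t-s)$, with $s,t\in T$, differ by at most $2\kappa$ times the span of $T$.*

*(c) Each $t\in T$ has a tangent slope $u(t)$ that is within $\kappa\ell_j$ of $v_j$ for each adjacent cell $j$. For all $s,t\in T$,*
$$|u(s)-u(t)|\le2\kappa|s-t|,\qquad |W_s-W_t-u(t)(s-t)|\le2\kappa|s-t|^2 .$$

After Brownian scaling, a block of about $L$ bins becomes the interval $[0,1]$. Let $X(\tau)$ be the largest size of a $\tau$-separated chain in $[0,1]$. Let $G(m)\le X(1/m)$ be the largest size of a chain in $[0,1]\cap m^{-1}\mathbb Z$.

**Proposition 4.3.** *If $d=1$, then $\mathbb EX(\tau)\le C\tau^{-1/2}$ for $\tau\le1$, and $\mathbb EG(m)\le Cm^{1/5}$.*

**Proposition 4.4.** *As $m\to\infty$,*
$$\mathbb EX(1/m)\le\begin{cases}2^{(1/4+o(1))(\log\log m)^2}&d=2,\\ (\log m)^C&3\le d\le5,\\ C\,2^{\log^*m}&d=6,\\ C&d\ge7.\end{cases}$$

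**Proposition 4.5.** *There is $p>0$ such that, for large $m$, with probability at least $p$ the set $[1/4,3/4]\cap m^{-1}\mathbb Z$ contains a chain whose slopes have norm at most $1$ and whose size is at least*
$$\begin{cases}cm^{1/5}&d=1,\\ 2^{(1/4-o(1))(\log\log m)^2}&d=2,\\ (\log m)^c&3\le d\le5,\\ c\,2^{\log^*m}&d=6,\\ 1&d\ge7.\end{cases}$$

Informally, the threshold arises as follows. For $d>4$, an interval of length $r$ contains a chord of comparable length and bounded slope with probability about $r^{(d-4)/2}$. There are $1/r$ such intervals, so the expected count is about $r^{(d-6)/2}$.

For $d\le6$, these counts have an infinite sum over dyadic $r$. Every cut can then be replaced by two nearby cuts with a suitable slope between them, and the operation can be repeated. For $3\le d\le5$, each doubling raises the required resolution to a power. For $d=6$, each doubling exponentiates it, which produces $\log^*$.

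## 5 Optimal Partitions vs Pool Adjacent Violators

Algorithm 1 of [1] merges adjacent cells that violate validity, in an unspecified order. We analyze the usual order: append the bins from left to right and, after each one, merge the last two cells for as long as they violate validity. Call the result $\mathcal B_{\rm pav}$.

**Proposition 5.1.** *For every $g\ge2$ and $L\ge C_0$,*
$$\mathbb E|\mathcal B_{\rm pav}|\le C\,(1+nL^{-3/2})\log L .$$

For $\sigma/\delta=n$, this is $O(\log n)$, while $\mathbb E|\mathcal B^*|=\Omega(n^{1/3})$. The reason is that PAV tests each cut while the cell to its right is still short and noisy, and it never restores a cut.

## 6 Conclusions

We have shown that the number of scores that survive within-group monotonicity follows the cube-root law exactly when there are at least eight groups, and we have quantified the excess for fewer groups.

We have not determined the exponent of $\log L$ for four, five or six groups, nor shown that it exists. Our results also assume Gaussian deviations and constant group shares. Lattice-valued deviations create exact ties and may behave differently. Finally, Proposition 3.2 suggests studying objectives that weight cells by their mass.

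## A Proofs

A *dyadic number* is one of $1,1/2,1/4,\dots$. A chain for $W$ is also a chain for every coordinate projection of $W$, so upper bounds pass to higher dimensions. We use three standard facts about Brownian motion; see [14] for background.

**(F1)** The variable
$$\Omega=\sup_{0\le s<t\le1}\frac{|W_t-W_s|}{\sqrt{(t-s)\log(2/(t-s))}}$$
satisfies $\Pr(\Omega>x)\le Ce^{-cx^2}$, by Lévy's modulus of continuity and Fernique's theorem.

**(F2)** In $\mathbb R^3$, a motion started at $x$ hits the ball of radius $\rho$ about the origin with probability at most $\rho/|x|$.

**(F3)** Fix $0<\beta<\alpha<2\gamma$, and let $s_0=\tau^\alpha$, $s_1\asymp\tau^\beta$ and $\rho\asymp\tau^\gamma$. A planar motion started in a disc of radius $\rho$ visits that disc during $[s_0,s_1]$ with probability tending to $(\alpha-\beta)/(2\gamma-\beta)$ as $\tau\to0$, uniformly in the starting point.

To check (F3), put $q=\log(1/\tau)$. With probability tending to one, the distance $x$ from the center at time $s_0$ lies in $[\sqrt{s_0}/q,\sqrt{s_0}\,q]$, and during $[s_0,s_1]$ the motion reaches distance $\sqrt{s_1}/q$ but not $\sqrt{s_1}\,q$. The probability of hitting the disc before reaching distance $R$ is $\log(R/x)/\log(R/\rho)$. This has the stated limit for both values of $R$.

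### A.1 Proof of Lemma 4.2

From cell $j$ to cell $j+1$, the average of $\mu_{i,z}$ increases by between $\delta(\ell_j+\ell_{j+1})/2$ and $\Gamma\delta(\ell_j+\ell_{j+1})/2$. Validity says that $\sigma(v_j-v_{j+1})_z$ is at most this increase for all $j$ and $z$. Every nonzero $x\in H$ has a positive coordinate, so $c|x|\le\max_zx_z\le C|x|$ by compactness. Since $\delta/\sigma=L^{-3/2}$, the first two claims follow.

A set $T$ is a $\kappa$-chain exactly when $t\mapsto\kappa t^2+e\cdot W_t$ is convex on $T$ for every unit vector $e$. This gives (a). Summing the defining inequalities gives (b) for the cell slopes, and chord slopes are convex combinations of these.

For (c), set
$$u(t_j)=\frac{\ell_{j+1}v_j+\ell_jv_{j+1}}{\ell_j+\ell_{j+1}},\qquad u(t_0)=v_1,\qquad u(t_k)=v_k,$$
and set $u=0$ for a singleton. Both $u(t_{j-1})$ and $u(t_j)$ are within $\kappa\ell_j$ of $v_j$, which gives the first inequality. It also shows that every cell slope between $s$ and $t$ is within $2\kappa|s-t|$ of $u(t)$, which gives the second. ∎

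### A.2 Proof of Theorem 3.1 and Proposition 3.2

Dividing time by $m$ and space by $\sqrt m$ turns a $\kappa$-chain into a $\kappa m^{3/2}$-chain of a standard Brownian motion.

*Upper bounds.* Take $m=\lfloor cL\rfloor$ with $c$ small. After scaling, the cuts of any valid partition form a chain in $[0,n/m]\cap m^{-1}\mathbb Z$. Splitting into unit blocks gives $\mathbb E|\mathcal B^*|\le\lceil n/m\rceil\,\mathbb EG(m)$. Now apply Propositions 4.3 and 4.4.

For Proposition 3.2, the cells inside one block with scaled length in $(r/2,r]$ number at most that block's copy of $X(r/2)$, by Lemma 4.2(a). By Proposition 4.3 and projection, the maximum of their total length has expectation at most $C\sqrt r$. Summing over dyadic $r\le Cx$ gives $C\sqrt x$. At most $n/m$ cells straddle a block boundary, and those with at most $xL$ bins hold a fraction at most $Cx$ of the candidates.

*Lower bounds.* Take $m=\lceil bL\rceil$, with $b$ chosen below, and scale. Call a block $[i,i+1]\subseteq[0,n/m]$ *good* if it contains a chain as in Proposition 4.5, translated by $i$, and
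$$|W_t-W_i|\le M(1+|t-i|)\quad\text{for all }t\in[0,n/m].$$
Since $\sup_{t\ge0}|W_t|/(1+t)$ is almost surely finite, we can choose $M\ge1$, independently of $b$, so that each block is good with probability at least $p/2$.

Take the union of $\{0,n/m\}$ and one such chain from each good block. If there is a good block, each connecting cell has length $\ell\ge1/4$ and an endpoint in a good block. Its slope therefore has norm at most $M(4+\ell)/\ell\le17M$. At any cut adjacent to a connecting cell, the two slopes differ by at most $34M$. Hence the union is a $136M$-chain.

By Lemma 4.2, it defines a valid partition if $b$ is a large enough constant. The expected number of good blocks is at least $(p/2)\lfloor n/m\rfloor\ge cn/L$, provided $C_0$ is large. Multiplying by the sizes in Proposition 4.5 completes the proof. ∎

### A.3 Proof of Proposition 4.3

**The bound on $X(\tau)$.** By monotonicity, we may assume that $\tau$ is a power of $1/16$. For each integer $M\ge1$, we construct $Y_M$ such that $X(\tau)\le Y_M$ whenever $\max_{[0,1]}|W|\le M$, and $\|Y_M\|_2\le CM^2\tau^{-1/2}$. This suffices, because
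$$\mathbb EX(\tau)\le\sum_{M\ge1}\|Y_M\|_2\Pr(\max|W|\ge M-1)^{1/2}.$$

*Step 1: reduction to lines.* Let $h$ range over dyadic numbers in $[\tau^{1/4},1]$, and let $I$ range over half-open dyadic intervals of length $h$. Let $\mathcal N_h$ be the set of affine functions whose two coefficients lie in $h^2\mathbb Z$ and have absolute value at most $CMh^{-2}$. Define
$$\chi_i(y)=\mathbf 1\big\{|W_t-y|\le CM\sqrt\tau\text{ for some }t\in[i\tau,(i+1)\tau]\big\},\qquad S_I(\varphi)=\sum_{i:\,i\tau\in I}\chi_i(\varphi(i\tau)).$$

Let $P_h$ be the maximum of $S_I(\varphi)$ over $I$ and $\varphi\in\mathcal N_h$. Let $Q_h$ be the maximum of $|S_I(\varphi)-S_I(\psi)|$ over $I$, $\varphi\in\mathcal N_h$ and $\psi\in\mathcal N_{2h}$ with $|\varphi-\psi|\le Ch^2$ on $I$, where $Q_1=0$. With large enough constants in these definitions, we claim that we can take
$$Y_M=1+\tau^{-1/2}+\sum_h\big(2P_h+Q_h/h\big).$$

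Let $T$ be a $\tau$-separated chain of span $R$. If $R\le\sqrt\tau$, then $|T|\le1+\tau^{-1/2}$. Otherwise, let $h_0$ be the least dyadic number that is at least $\max(R,\tau^{1/4})$. Then $R\ge h_0^2/2$. By Lemma 4.2(b), all tangent slopes are at most $CMh_0^{-2}\le CM\tau^{-1/2}$ in absolute value.

For each $I$ of length $h\le h_0$ that meets $T$, choose $t\in T\cap I$. Round the coefficients of the tangent line $s\mapsto W_t+u(t)(s-t)$ to obtain $\varphi_I\in\mathcal N_h$. By Lemma 4.2(c), the lines of $I$ and of its parent differ by at most $Ch^2$ on $I$, for $h<h_0$.

At the finest level, $h^2=\sqrt\tau$. Each $t\in T\cap I$ then has $\chi_i(\varphi_I(i\tau))=1$ for $i=\lfloor t/\tau\rfloor$, and distinct points have distinct indices $i$. Thus $|T|-1\le\sum_IS_I(\varphi_I)$ at this level.

The counts $S_I$ are nonnegative and additive in $I$. Therefore the sum at level $h$ exceeds the sum at level $2h$ by at most $Q_h/h$. At level $h_0$, at most two intervals meet $T$. This proves the claim.

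*Step 2: moments.* Let $\mathbb E_j$ denote expectation given the path up to time $j\tau$. The event $\chi_i(y)=1$ has the form $W_{i\tau}\in y+U$, where the interval $U$ is independent of the path up to time $i\tau$ and $\mathbb E|U|\le CM\sqrt\tau$. A Gaussian density of variance $s$ is bounded by $s^{-1/2}$, and its derivative by $s^{-1}$. Hence, for $k\ge1$,
$$\mathbb E_j\chi_{j+k}(y)\le\frac{CM}{\sqrt k},\qquad\big|\mathbb E_j[\chi_{j+k}(y)-\chi_{j+k}(y')]\big|\le\frac{CM|y-y'|}{k\sqrt\tau}.$$

Fix a triple $(I,\varphi,\psi)$ in the definition of $Q_h$. Put $D_i=\chi_i(\varphi(i\tau))-\chi_i(\psi(i\tau))$ for $i\tau\in I$, and let $R_j=\sum_{i\ge j}D_i$. Then $\mathbb E_j\sum_{i\ge j}|D_i|\le CM\sqrt{h/\tau}$. Splitting the sum below at $k=h^4/\tau\ge1$ also gives
$$|\mathbb E_jR_j|\le1+CM\sum_{k\le h/\tau}\min\Big(\frac1{\sqrt k},\frac{h^2}{k\sqrt\tau}\Big)\le CM\frac{h^2}{\sqrt\tau}\log\frac2h .$$
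Expanding $R_j^2=\sum_{i\ge j}(D_i^2+2D_iR_{i+1})$ and conditioning, we obtain
$$\mathbb E_jR_j^2\le CM^2\tau^{-1}h^{5/2}\log(2/h).$$
The same expansion bounds the conditional second moments of the tails of $S_I(\varphi)$ by $CM^2h/\tau$.

Each maximum involves at most $(2M/h)^C$ sums. By Lemma A.1 below,
$$\|P_h\|_2+\|Q_h\|_2/h\le CM\tau^{-1/2}h^{1/4}\log^{3/2}(2M/h).$$
Summing over $h$ gives the bound on $\|Y_M\|_2$.

**The bound on $G(m)$.** Put $\tau=c_1m^{-2/5}$ with $c_1$ small. For a grid chain with $k$ cells, let $b_j$ be the number of integers $i\ge0$ with $\ell_j\ge2^i\tau$, so that $\ell_j<2^{b_j}\tau$. The left endpoints of the cells of length at least $2^i\tau$ form a $2^i\tau$-separated chain. Hence
$$\sum_jb_j\le Y:=\sum_{i\ge0:\,2^i\tau\le1}X(2^i\tau),\qquad\mathbb EY\le C\tau^{-1/2}\le Cm^{1/5}.$$

Call the chain *dense* if $\sum_jb_j\le k$. A chain that is not dense has $k<Y$.

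There are at most $4^k$ sequences $(b_j)$ with sum at most $k$. Each arises from at most $(m+1)(2m\tau)^k$ grid sets. For a fixed set, the slopes are independent Gaussians with variances $1/\ell_j$. The set is therefore a chain with probability at most
$$\prod_{j=2}^k(\ell_{j-1}+\ell_j)\sqrt{\ell_j}\le\prod_{j=2}^k2\tau^{3/2}2^{b_{j-1}+3b_j/2}\le12^k\tau^{3(k-1)/2}.$$
So a dense chain with $k$ cells exists with probability at most
$$(m+1)\tau^{-3/2}(96m\tau^{5/2})^k\le Cm^22^{-k}.$$
The largest dense chain thus has expected size $O(\log(2m))$, which completes the proof. ∎

The next lemma is a form of the John–Nirenberg inequality.

**Lemma A.1.** *Let $D_i$ be finitely many $\mathcal F_{i+1}$-measurable variables with $|D_i|\le1$. Suppose that $R_j=\sum_{i\ge j}D_i$ satisfies $\mathbb E[R_j^2\mid\mathcal F_j]\le V^2$ for all $j$, where $V\ge1$. Then $\Pr(|\sum_iD_i|>5Vk)\le2^{-k}$ for all integers $k\ge1$. Consequently, the maximum absolute value of $J$ such sums has $L^2$ norm at most $CV\log(2J)$.*

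*Proof.* For stopping times $\nu\le\nu'$, we have $\mathbb E[|R_\nu-R_{\nu'}|\mid\mathcal F_\nu]\le2V$. So, after any stopping time, the partial sums move by $4V$ with conditional probability at most $1/2$. When they first do, they have moved by at most $5V$. Iterating gives the tail bound, and a union bound gives the last claim. ∎

### A.4 Proof of Proposition 4.4

We use Lemmas A.2 and A.3, proved below. We also use the following consequence of greedy selection: every chain $T$ has an $s$-separated subchain $T'$ such that the intervals $[t,t+s)$, $t\in T'$, cover $T$.

**Dimensions two to five.** Fix $1<\lambda<4$. By Lemma A.2 and the trivial bound $X(\tau^\lambda)\le2\tau^{-4}$, for small $\tau$,
$$\|X(\tau^\lambda)\|_2\le K(\tau)\|X(\tau)\|_2+1 .$$
Iterate along $\tau_j=\tau_0^{\lambda^j}$. The scale $1/m$ is passed after $J=\log\log m/\log\lambda+O(1)$ steps.

For $d=2$, we have $K(\tau_j)\le C\lambda^j$, so $\|X(1/m)\|_2\le C^J\lambda^{J^2/2}$. Taking $\lambda$ arbitrarily close to $4$ gives the claim. For every $d\ge3$, the factor $K$ is constant, and we get
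$$\|X(\tau)\|_2\le C\log^C(2/\tau).\tag{1}$$

**Dimension seven and above.** It suffices to treat $d=7$. Let $A_{r'}$ be the union of the events $E(r,r',\infty)$ of Lemma A.3 over dyadic $r\ge r'$. Then $\Pr(A_{r'})\le C\sqrt{r'}\log^{29}(2/r')$.

If a chain has at least three points and its shortest cell has length in $(r'/2,r']$, then $A_{r'}$ occurs. Hence
$$X(1/m)\le2+\sum_{r'}X(r'/2)\mathbf 1_{A_{r'}}.$$
By (1) and Cauchy–Schwarz, the right side has finite expectation, and it does not depend on $m$.

**Dimension six.** Fix a small $\gamma>0$. For small $\tau$, put $\tau'=2^{-\tau^{-\gamma}}$. Let $\mathcal G$ be the event that all of the following hold:

1. $\Omega\le\log(1/\tau)$.
2. The conclusion of Lemma A.2 holds with $\lambda=3$ at every dyadic scale $R\le\tau^{1/3}$.
3. No event $E(r,r',r^{-1/4})$ occurs with dyadic $\tau'\le r'\le r\le2\tau$.

Each event in item 3 has probability at most $C\tau^{-24\gamma}\sqrt r$, and there are at most $C\tau^{-\gamma}$ values of $r'$. Therefore $\Pr(\mathcal G^c)\le C\tau^{1/2-25\gamma}$.

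On $\mathcal G$, let $T$ be a $\tau'$-separated chain with at least two points. Round its span up to a dyadic number $R$, and put $s=\min(\tau,R^3)$. By Lemma 4.2(b) and item 1, every chord slope of $T$ has norm at most
$$C\log(1/\tau)R^{-2/3}\le C\log(1/s)\,s^{-2/9}\le(2s)^{-1/4}.$$
By item 3, no interval of length $s$ contains three points of $T$. Hence $|T|\le2|T'|$ for an $s$-separated subchain $T'$. If $s=\tau$, then $|T'|\le X(\tau)$. Otherwise, $|T'|\le C$ by item 2.

On $\mathcal G^c$, we use (1) and Cauchy–Schwarz. For small enough $\gamma$, the two cases give
$$\mathbb EX(\tau')\le2\,\mathbb EX(\tau)+C .$$
Iterating $\tau_{j+1}=\tau_j'$ from a small $\tau_0$ yields $\mathbb EX(\tau_j)\le C2^j$. The numbers $y_j=\tau_j^{-\gamma/2}$ satisfy $y_{j+1}=2^{\gamma y_j^2/2}\ge2^{y_j}$. So the scale $1/m$ is passed within $\log^*m+O(1)$ steps. ∎

**Lemma A.2.** *Let $d\ge2$ and $1<\lambda<4$. For small $\tau$, with probability at least $1-\tau^{10}$, every $\tau^\lambda$-separated chain in $[0,1]$ of span at most $\tau$ has at most $K(\tau)$ points. Here $K(\tau)=C\log(1/\tau)$ if $d=2$, and $K(\tau)=C$ if $d\ge3$.*

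*Proof.* We may assume $d\le3$, and we may discard the event $\max|W|>1/\tau$. A chain as in the statement lies within $2\tau^2$ of its first tangent line, whose coefficients are $O(\tau^{-5})$.

By rounding, there is a deterministic family of $\tau^{-C}$ pairs $(I,\varphi)$, with $I$ an interval of length $2\tau$ and $\varphi$ affine, with the following property. Each such chain lies in some $I$ and satisfies $|W_t-\varphi(t)|\le\rho:=3\tau^2$ at all its points.

Fix a pair. The process $Y=W-\varphi$ is a Brownian motion with a constant drift $v$. Start it anywhere in the ball of radius $\rho$, and let $\nu$ be its first time in that ball at or after time $\tau^\lambda$. On $\{\nu\le2\tau\}$, the Cameron–Martin density relative to zero drift is
$$\exp\big(v\cdot(Y_\nu-Y_0)-|v|^2\nu/2\big)\le\exp\big(|Y_\nu-Y_0|^2/(2\nu)\big)\le\exp(18\tau^{4-\lambda})=1+o(1),$$
uniformly in $v$.

Let $q$ be the supremum of $\Pr(\nu\le2\tau)$ over drifts and starting points. For $d=2$, (F3) gives $q\le(\lambda-1)/3+o(1)$, which is bounded away from $1$. For $d=3$, applying (F2) at time $\tau^\lambda$ gives $q\le C\tau^{2-\lambda/2}$.

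By the strong Markov property, $Y$ makes $K+1$ visits to the ball at $\tau^\lambda$-separated times in $I$ with probability at most $q^K$. A union bound over the family completes the proof. ∎

**Lemma A.3.** *Let $d\in\{6,7\}$, let $r'\le r$ be dyadic, and let $1\le M\le\infty$. Let $E(r,r',M)$ be the event that some three-point chain in $[0,1]$ has, in either order, a cell of length in $(r/2,r]$ with slope of norm at most $M$, and a cell of length in $(r'/2,r']$. With $\Lambda=\log(2/r')$,*
$$\Pr E(r,r',M)\le C\Lambda^{4d}\,r^{d-7}(r')^{d/2-3}\min(1,M\sqrt r)^d .$$

*Proof.* By (F1), $\Pr(\Omega>\Lambda)\le C(r')^{10}$, which the stated bound absorbs. So assume $\Omega\le\Lambda$.

Round both endpoints of the $r'$-cell to a grid of mesh $(rr')^2/8$. Round the third point to a grid of mesh $r^4/8$. The increments over the $r'$-cell and the $r$-cell change by at most $C\Lambda^2rr'$ and $C\Lambda^2r^2$, respectively. Their lengths change by relative amounts $O(r^2r')$ and $O(r^3)$, and their slopes had norms at most $C\Lambda^2/\sqrt{r'}$ and $C\Lambda^2/\sqrt r$. Thus both slopes change by at most $C\Lambda^2r$.

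The number of possible rounded triples is at most
$$C(rr')^{-2}\cdot r'(rr')^{-2}\cdot r^{-3}=Cr^{-7}(r')^{-3}.$$
For a fixed triple, the two slopes are independent Gaussians with variances of order $1/r$ and $1/r'$. The first has norm at most $C\Lambda^2M$ with probability at most $C\Lambda^{2d}\min(1,M\sqrt r)^d$. Given the first, the second lies within $C\Lambda^2r$ of it with probability at most $C(\Lambda^2r\sqrt{r'})^d$. Multiplying the three bounds proves the lemma. ∎

### A.5 Proof of Proposition 4.5

For $d\ge7$, take a single point.

**Dimension one.** Put $\tau=m^{-2/5}$. Let $V$ be the set of grid times in $[1/4,3/4]$ with $|W_t|\le\tau^2/2$. Then $\mathbb E|V|\asymp m\tau^2=\tau^{-1/2}$.

Let $\Pi(h)$ count the ordered pairs in $V$ at distance at most $h$, including equal pairs. Since $\Pr(s,t\in V)\le C\tau^4/\sqrt{|t-s|}$ for $s\ne t$,
$$\mathbb E\Pi(h)\le C\big(\tau^{-1/2}+\tau^{-1}\sqrt h\big).$$
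Apply the Paley–Zygmund inequality using $h=1$, and Markov's inequality using $h=\tau$. With probability bounded below, both $|V|\ge c\tau^{-1/2}$ and $\Pi(\tau)\le C\tau^{-1/2}$.

By Cauchy–Schwarz, $V$ then meets at least $|V|^2/\Pi(\tau)\ge c\tau^{-1/2}$ intervals $[i\tau,(i+1)\tau)$. Choose one point from every second such interval. The resulting set is $\tau$-separated and has slopes of absolute value at most $\tau$. It is therefore a chain, of size at least $cm^{1/5}$.

**Dimensions two to six.** Fix $\theta\in(0,1]$ and use the notation of Lemma A.4 below. Choose a small $\tau_0$ and put $\tau_{j+1}=\tau_j^+$. With probability at least $1/2$, the conclusion of that lemma holds at every $\tau_j$, and $\Omega\le\log(1/\tau_0)$. We work on this event. For every $\tau=\tau_j$, it gives
$$|W_t-W_s|\le\tau^{2+\theta/3}\quad\text{whenever }|t-s|\le w=\tau^{4+\theta}.$$

Suppose that a cell has length at least $\tau$ and a slope of norm at most $1$. Moving each endpoint to the right by at most $w$ then changes its slope by at most
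$$\frac{2\tau^{2+\theta/3}+w}{\tau/2}\le6\tau^{1+\theta/3}.\tag{2}$$

We construct $\tau_j$-separated $\kappa_j$-chains $T_j$ whose slopes have norm at most $\kappa_j\le1/2$. Start with $T_0=\{1/2\}$ and $\kappa_0=0$. Given $T_j$, write $\tau=\tau_j$. The tangent slopes constructed in A.1 satisfy $|u(t)|\le\kappa_j$. Replace each $t\in T_j$ by a cluster in $[t,t+w]$ given by Lemma A.4 with $v=u(t)$. The new set $T_{j+1}$ is $\tau^+$-separated, and it has two kinds of adjacent cells.

- Two adjacent cells inside a cluster occur only for $d=2$. Their slopes differ by at most $2(\tau^+)^2$, and their lengths sum to at least $2\tau^+$.
- A cell between two clusters comes from an old cell of length $\ell\ge\tau$, and now has length at least $\ell-w$. By Lemma 4.2(c) and (2), its slope differs from that of either neighbor by at most $\kappa_j\ell+\eta+6\tau^{1+\theta/3}$.

So we may take $\kappa_{j+1}=\kappa_j+C\tau_j^{\theta/3}$, which also bounds the new slopes. If $\tau_0$ is small, then all $\kappa_j\le1/2$ and all points stay in $[1/2,5/8]$.

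Stop at the last $J$ with $\tau_J^5\ge1/m$, and round each point up to $m^{-1}\mathbb Z$. By (2), the result is a chain in $[1/4,3/4]$ with slopes of norm at most $1$. Its size is $\prod_{j<J}k(\tau_j)$.

- For $d=2$, put $\lambda=4+3\theta$. Then $k(\tau_j)\ge\lambda^j$ and $J=\log\log m/\log\lambda-O(1)$. The size is at least $\lambda^{J(J-1)/2}$. Taking $\theta$ arbitrarily small gives the claim.
- For $3\le d\le5$, the size is $2^J$ with $J=\log\log m/\log200-O(1)$.
- For $d=6$, the numbers $y_j=\tau_j^{-101}$ satisfy $y_{j+1}\le2^{y_j}$. So the size is $2^J$ with $J\ge\log^*m-O(1)$. ∎

**Lemma A.4.** *Let $2\le d\le6$ and $\theta\in(0,1]$. Put $w=\tau^{4+\theta}$, and define $\tau^+$, $k=k(\tau)$ and $\eta$ as follows.*

| | $\tau^+$ | $k$ | $\eta$ |
|---|---|---|---|
| $d=2$ | $\tau^{4+3\theta}$ | $\lfloor c\log(1/\tau)\rfloor$ | $(\tau^+)^2$ |
| $3\le d\le5$ | $\tau^{200}$ | $2$ | $\tau^2$ |
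| $d=6$ | $2^{-\tau^{-100}}$ | $2$ | $\tau^2$ |

*For small $\tau$, the following holds with probability at least $1-\tau$. For every $v$ with $|v|\le1$, every interval of length $w$ in $[0,1]$ contains a $\tau^+$-separated set of $k$ times whose slopes are all within $\eta$ of $v$.*

*Proof.* It suffices to achieve precision $\eta/2$ on the intervals $[iw/2,(i+1)w/2]$ for all $v$ in an $\eta/2$-net of the unit ball. There are at most $C\tau^{-33}$ such choices of interval and slope.

By the Cameron–Martin formula and Cauchy–Schwarz, the failure probability for a given $v$ is at most $C$ times the square root of that for $v=0$. It therefore suffices to show that, for $v=0$ and the interval $[0,w/2]$, the failure probability is at most $\tau^{80}$.

*The case $d=2$.* Put $s_1=\tau^{4+2\theta}$. The interval contains at least $\tau^{-\theta/2}$ disjoint subintervals of length $ks_1$. In each, consider the disc of radius $(\tau^+)^3/4$ about the initial position. Ask for $k$ successive visits to this disc, each after a waiting time in $[\tau^+,s_1]$.

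By (F3) and the strong Markov property, this happens with probability at least $q^k$ for some constant $q>0$. If the constant in $k$ is small, then $q^k\ge\tau^{\theta/4}$. The trials are independent, so all fail with probability at most $\exp(-\tau^{-\theta/4})$. A successful trial gives slopes of norm at most $\eta/2$.

*The cases $d=5,6$.* Let $r\le\tau^{90}$ be a power of $1/4$. An *$r$-pair* is an interval $[s,t]\subseteq[0,w/2]$ with endpoints in $(\eta r)^2\mathbb Z$ and length in $(r/2,r]$. It *succeeds* if $|W_t-W_s|\le\eta r/4$, in which case its slope has norm at most $\eta/2$.

There are of order $wr(\eta r)^{-4}$ such pairs, and each succeeds with probability $p_r\asymp(\eta\sqrt r)^d$. The expected number of successes at scale $r$ is thus of order
$$w\,\eta^{d-4}\,r^{d/2-3}.$$
For $d=5$, use one scale $r\asymp\tau^{180}$. For $d=6$, use the largest $\lceil\tau^{-91}\rceil$ scales. In both cases, all pairs are longer than $\tau^+$, and the total number $Y$ of successes satisfies $\mathbb EY\ge c\tau^{-82}$.

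We now bound the variance. Nonoverlapping pairs are independent. Let an $r$-pair $e$ overlap a different $r'$-pair $e'$, with $r'\le r$, and let $\Delta$ be the length of their symmetric difference. In each coordinate, the covariance matrix of the two increments has determinant
$$|e||e'|-|e\cap e'|^2\ge\tfrac12\min(|e|,|e'|)\,\Delta .$$
So both succeed with probability at most $C(\eta r)^d(\eta r')^d(r'\Delta)^{-d/2}$.

If $r'=r$, this is at most $Cp_r\big((\eta r)^2/\Delta\big)^{d/2}$. Its sum over $e'$ is at most $Cp_r$, because $\sum_{x\in\mathbb Z^2\setminus\{0\}}|x|^{-d/2}<\infty$ for $d>4$.

If $r'\le r/4$, then $\Delta\ge r/4$, and the bound is at most $Cp_rp_{r'}$. Only a fraction $Cr/w\le C\tau^{85}$ of the $r'$-pairs overlap $e$.

Hence $\operatorname{Var}Y\le C\,\mathbb EY+C\tau^{85}(\mathbb EY)^2$. Chebyshev's inequality gives $\Pr(Y=0)\le\tau^{80}$ for small $\tau$.

*The cases $d=3,4$.* Add independent coordinates to $W$ and apply the case $d=5$. ∎

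### A.6 Proof of Proposition 5.1

Put $\varepsilon=L^{-3/2}$, $q=\lceil\log(1/\varepsilon)\rceil$ and $\ell_*=c_1/(\varepsilon q)$, where $c_1$ is a small constant. For large $L$, we have $\ell_*\ge q$.

After bin $t$ is processed, the current partition of $\{1,\dots,t\}$ is valid. The length $\ell(t)$ and slope $v(t)$ of its last cell depend only on $\xi_1,\dots,\xi_t$. If $t$ is a cut of the final partition, that cell is never changed again.

Suppose that $t\le n-q$ is a final cut and that $\ell(t)\le\ell_*$. For each $1\le j\le q$, the times $t-\ell(t)$, $t$ and $t+j$ are cuts of the valid partition at stage $t+j$. By Lemma 4.2,
$$|W_{t+j}-W_t-jv(t)|\le C\varepsilon\ell_*q=Cc_1 .$$
Hence $|\xi_{t+j}-v(t)|\le2Cc_1$ for all $1\le j\le q$. If $c_1$ is small enough, this event has conditional probability at most $2^{-q}\le\varepsilon$ given $\xi_1,\dots,\xi_t$.

The expected number of final cells of length at most $\ell_*$ is therefore at most $n\varepsilon+q$. There are at most $n/\ell_*$ longer cells. Adding the two bounds gives $C(1+n\varepsilon)\log(1/\varepsilon)$, as claimed. ∎
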